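# Minimizing Age-of-Information in Multi-Path Network Communication Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider one sender that delivers equal-size batches of divisible data to one receiver over a deterministic, slotted, multi-hop network. Liu, Zeng and Chen minimize peak/average Age-of-Information (AoI) in this model in pseudo-polynomial time, assuming that one batch is repeated with a fixed period. We study the minimal AoI when generation times and routes are chosen freely, and show that it cannot be determined exactly. It is undecidable whether the minimal peak AoI is at most 18 slots, and whether the minimal average AoI is at most 17 slots, even in acyclic networks with unit bandwidths and unit delays. The proof shows that an AoI-optimal policy can be forced to simulate any switched linear system with two polyhedral modes. It also gives a network in which every peak-optimal policy is aperiodic and delivers fresh data at a transcendental rate. The obstruction is exactly one slot wide. In the absence of throughput requirements, we give an algorithm, with no bound on its running time, that finds a cyclic policy within one slot of the minimal peak AoI, or within any $\epsilon>0$ of the minimal average AoI.

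**Keywords:** Age-of-information, multi-path routing, flows over time, undecidability

## 1 Introduction

The Age-of-Information (AoI) at a receiver is the age of the freshest update it holds [2]. Liu, Zeng and Chen [1] ask how small AoI can be made when an update is a batch of data that may be split over the paths of a network. They optimize over *fixed-period* solutions, which generate a batch every $T$ slots and route all batches alike. In this paper we keep their network model and remove this restriction.

**Table 1: Compare our study with the fixed-period study.**

| | [1] | This paper |
|---|---|---|
| Generation times | fixed period | arbitrary |
| Routing | same for all batches | chosen per batch |
| Exact optimum | weakly NP-hard | undecidable |
| Optimal solution | periodic by definition | can be forced to be aperiodic |
| Approximation | multiplicative, polynomial time | $+1$ slot (peak), $+\epsilon$ (average), no time bound |

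**Motivations.** A sender that samples on demand is not bound to a period. The freshness limit of a network is therefore the optimum over all policies. One might expect the two optima to agree, because the network has no randomness, no competing users and no coding. Failing that, one might expect some longer cycle to be optimal and to be found by a larger linear program. Both expectations are false. Our **contributions** are as follows.

▷ A fixed period can lose a constant fraction of the peak AoI, already on two parallel links (Lem. 4.1).

▷ Every switched linear system with two polyhedral modes can be compiled into a five-hop network. The network attains a fixed AoI threshold if and only if the system has a two-sided infinite trajectory (Thm. 5.6). This is our main technical result.

▷ Consequently, minimizing peak AoI and minimizing average AoI are both undecidable, at the thresholds 18 and 17. Whether some cyclic policy attains these thresholds is undecidable too (Thm. 6.1).

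▷ There are networks in which no optimal policy has an eventually periodic AoI. In one of them, every peak-optimal policy that sends no useless batch has mean generation gap $(5+3\log_3 2)/(2+\log_3 2)$ (Thm. 6.2).

▷ If batches consist of indivisible packets, the peak problem at threshold 18 is PSPACE-complete (Thm. 6.3).

▷ Without throughput requirements, a cyclic policy within one slot of the minimal peak AoI, or within $\epsilon$ of the minimal average AoI, always exists and can be computed (Thm. 4.2). By Thms. 6.1 and 6.2, neither loss can be removed.

## 2 Related Work

The closest work is [1], summarized in Tab. 1. Its problems include the quickest flow problem and the min-max-delay flow problem [3] as special cases. Our results are consistent with [1], since we optimize over more policies.

*Non-uniform updating.* With random service times, the best sampler waits for a time that depends on the last delay [4], and determinism need not minimize AoI [5]. In open-loop transmission, a cycle of blocklengths can beat a constant blocklength [6]. In our model there is no randomness, and the irregularity comes from routing alone.

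*Hardness.* Age-optimal wireless link scheduling is NP-hard [7]. Many periodic optimization problems are PSPACE-complete [8], including pinwheel scheduling [9]. These problems have finitely many states and are decidable. Undecidability is known for the stability of queueing systems under given policies [10] and for network coding [11]. We know of no earlier undecidability result for AoI minimization, or for single-unicast fractional routing.

*Borrowed ideas.* Linear programs can be encoded in two-commodity flows [12] and in three-way transportation problems [13], and our rings are in that spirit. Deadlines order the sessions of a unicast in a triangular way [14]. Our source of undecidability is Hooper's theorem [15], through the standard encoding of tapes by piecewise affine maps [16]. Periodic orbits of machines are studied in [17]. The aperiodic map in Thm. 6.2 is Kari's [18], and the homogenization in (R1) is that of Balas [19]. Inserting idle slots, as in Thm. 4.2, also appears in pinwheel scheduling [20]. The new step is to make the AoI objective itself forbid mixing the two modes, although data can be split and stored freely.

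## 3 System Model

### 3.1 Preliminary

A network is a directed graph $G=(V,E)$, possibly with parallel links. Link $e$ has a rational bandwidth $b_e\ge0$ and a delay $d_e\in\mathbb Z^+$. At each integer time it accepts at most $b_e$ data, which reaches its head $d_e$ slots later. Nodes have unlimited storage. The sender $s$ can reach the receiver $r$ along links of positive bandwidth, and the batch size $D>0$ is rational.

A **trip** is a simple $s$–$r$ path together with an integer entry time for each of its links, no earlier than the arrival at the tail of that link. The trip *departs* at its first entry time. It *waits* if it spends a slot at an intermediate node.

A **policy** $f$ consists of generation times $0\le g_0<g_1<\cdots$ and a routing of each batch. Batch $k$ puts weights of total $D$ on finitely many trips that depart at or after $g_k$. The total weight entering link $e$ at any time is at most $b_e$. Let $c_k$ be the last arrival time of batch $k$. The AoI is
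$$\mathcal I(f,t)=t-\max\{g_k: c_k\le t\}.$$
The **peak AoI** $\Lambda_p(f)$ is the limit superior of $\mathcal I(f,t)$. The **average AoI** $\Lambda_a(f)$ is the limit superior of its running mean.

Batch $k$ is *useless* if a later batch completes no later than it does. Deleting useless batches leaves the AoI unchanged. When analyzing a given policy we therefore assume that $c_0<c_1<\cdots$. Write $T_k=g_k-g_{k-1}$ for the **gap** and $M_k=c_k-g_k$ for the **delay**. The AoI equals $t-g_{k-1}$ on $[c_{k-1},c_k)$, so
$$\Lambda_p(f)=\limsup_k\,(T_k+M_k-1),\tag{1}$$
$$\sum_{t=c_0}^{c_n-1}\mathcal I(f,t)=\sum_{k=1}^n\Big[T_kM_k+\binom{T_k}2\Big]+\binom{M_n}2-\binom{M_0}2.\tag{2}$$
Even without the ordering assumption, $\Lambda_p(f)\le A$ holds if $c_k\le g_{k-1}+A+1$ for all large $k$.

### 3.2 Problem Definition

Let $\Lambda_p^*$ and $\Lambda_a^*$ be the infima of $\Lambda_p(f)$ and $\Lambda_a(f)$ over all policies. We call the problems of determining them **MPA\*** and **MAA\***.

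A policy is **cyclic**, with cycle $P$, if for some $n$ every batch $k+n$ is batch $k$ translated by $P$ slots. The fixed-period solutions of [1] are the case $n=1$.

The throughput requirements of [1] confine the gaps to an interval. We impose none. Our lower bounds hold for all policies, and the policies built in Sec. 5 have gaps in $\{1,2,3\}$. Hence Sec. 6 remains valid under any requirement that permits these three gaps.

## 4 Compare General Policies with Periodic Ones

First we show that a fixed period is a real restriction.

> **Lemma 4.1.** For $n\in\mathbb Z^+$, let $D=12n$, and join $s$ to $r$ by a link of bandwidth 1 and delay 1 and a link of bandwidth 3 and delay $18n+1$. Some cyclic policy has peak AoI $23n-1$, while every fixed-period solution has peak AoI at least $24n-1$.

*Proof.* Refer to Appendix 8.1.

Cycles containing many batches, in contrast, lose almost nothing.

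> **Theorem 4.2.** There are algorithms that, given any instance,
> 1. output a cyclic policy with peak AoI at most $\Lambda_p^*+1$;
> 2. given also a rational $\epsilon>0$, output a cyclic policy with average AoI at most $\Lambda_a^*+\epsilon$.

*Proof.* Refer to Appendix 8.2.

In the following sections we show that these remaining losses are unavoidable.

## 5 A Network Can Simulate a Switched Linear System

A **switched system** $\mathcal S$ is a pair of polytopes given by integer data,
$$S_\sigma=\{(x,x')\in[0,1]^n\times[0,1]^n: F_\sigma x+F'_\sigma x'\le w_\sigma\},\qquad\sigma\in\{0,1\}.$$
A **trajectory** is a sequence $(x_i,\sigma_i)_{i\in\mathbb Z}$ with $(x_i,x_{i+1})\in S_{\sigma_i}$ for all $i$. Its **itinerary** is $(\sigma_i)$.

One construction handles both objectives. Its parameter is $\kappa=1$ for peak AoI and $\kappa=2$ for average AoI. We set $\delta=\kappa+1$.

### 5.1 From a Switched System to a Linear Recurrence

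We let a step in mode 0 take five slots and a step in mode 1 take eight. The unknowns are sequences $m,m_0,m_1,u:\mathbb Z\to[0,1]$ and $y_\sigma,y'_\sigma:\mathbb Z\to[0,1]^n$. For all $t$ and $\sigma$ we require:

- **(R1)** Every coordinate of $y_\sigma(t)$ and $y'_\sigma(t)$ is at most $m_\sigma(t)$, and $F_\sigma y_\sigma(t)+F'_\sigma y'_\sigma(t)\le m_\sigma(t)w_\sigma$.
- **(R2)** $m(t)=m_0(t)+m_1(t)=m_0(t-5)+m_1(t-8)$.
- **(R3)** $y_0(t)+y_1(t)=y'_0(t-5)+y'_1(t-8)$.
- **(R4)** $m(t)+m(t-1)+\dots+m(t-7)\ge1$.
- **(R5)** $u(t)=m(t)+m(t-\kappa)$.

The recurrence is convex, so it may have solutions that mix the modes. A single condition on the support of $m$ rules this out. Call $(j_i)_{i\in\mathbb Z}$ a **marker sequence** of a trajectory if $j_{i+1}=j_i+5+3\sigma_i$ for all $i$.

> **Lemma 5.1.** (a) Every trajectory gives a solution in which $m$ is the indicator of a marker sequence.
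>
> (b) Suppose that in some solution the support of $m$ lies in a set $K$ with no two elements at distance exactly 3. Then some trajectory has a marker sequence inside $K$. If $K$ is periodic, so is the itinerary.

*Proof.* Refer to Appendix 8.3.

A *literal* is $x$ or $1-x$, where $x$ is a scalar variable.

> **Lemma 5.2.** By adding auxiliary $[0,1]$-valued variables and giving every variable a color $\chi\in\{-4,0,4\}$, with $\chi(u)=0$, the recurrence can be rewritten using only two kinds of constraints:
> - **(L)** a sum of at most three literals at time $t$, of pairwise different colors, is at most $c\in\{0,1,2\}$;
> - **(S)** $y(t)=x(t-1)$, where $\chi(x)=4$ and $\chi(y)=0$.
>
> For unary coefficients the rewriting takes polynomial time. There is a computable integer $N$, then polynomially bounded, such that every 0/1 solution extends to one with values in $\frac1N\mathbb Z$.

*Proof.* Refer to Appendix 8.3.

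### 5.2 Construct the Network $G_\kappa(\mathcal S)$

**Rings.** For each variable $x$ take an even cycle whose nodes are alternately *entry* and *exit* nodes. Its edges are called *wires* and are labelled alternately $x$ and $1-x$. Wires are bookkeeping devices, not links. The nodes and wires of this ring have color $\chi(x)$. Each node has *height* $h=\chi(x)$, with two exceptions.

1. For each constraint $y(t)=x(t-1)$, one entry node in the ring of $x$ gets height $5$, and one exit node in the ring of $y$ gets height $-1$.
2. In the ring of $u$, both ends of one wire labelled $1-u$ get height $-\delta$. We call it the *middle* wire.

We take the rings long enough that different modifications touch no common wire, and that enough wires of each label have both ends unmodified.

**Gates.** A gate is a link between two new nodes. It is *slow* (delay 2) or *fast* (delay 1). Every wire is assigned to exactly one gate.

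- A constraint (L) gets a slow gate of bandwidth $c$. For each literal, the gate holds one unmodified wire with that label.
- A constraint (S) gets two fast gates of bandwidth 1. They hold the four wires at its two modified nodes. One gate holds those labelled $x$ and $1-y$, and the other holds those labelled $1-x$ and $y$.
- Every other wire gets a private slow gate of bandwidth 1.

**Links.** Let $C_0$ be the number of entry nodes. Set $C=15C_0$ and $D=5C$. Besides the gates, the network has the following links.

| Link | Bandwidth | Delay |
|---|---|---|
| $s\to a$, for each entry node $a$ | 1 | $5+h(a)$ |
| $a\to$ tail of the gate, for each wire $(a,b)$ | 1 | 1 |
| head of the gate $\to b$, for each wire $(a,b)$ | 1 | 1 |
| $b\to r$, for each exit node $b$ | 1 | $5-h(b)$ |
| *plain link* $s\to r$ | $14C_0$ | 14 |
| *bypass* $s\to r$ | $\kappa C$ | $14+\kappa$ |

Everything except the bypass is called the **core**. At most $C$ data can depart into the core in a slot, and at most $C$ can arrive from it. A path through entry $a$ and exit $b$ has delay
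$$14+h(a)-h(b)-\varepsilon,\tag{3}$$
where $\varepsilon=1$ if its gate is fast and $\varepsilon=0$ otherwise.

Thus the path of each wire has delay 14, except for the two neighbors of the middle wire. These are the *long* wire, of delay $14+\delta$, and the *short* wire, of delay $14-\delta$. Both are labelled $u$. A path may also *switch*, by entering a gate on one wire and leaving on another.

Given $[0,1]$-valued sequences for the variables, their **canonical flow** sends the following at each time $\tau\in\mathbb Z$, without waiting or switching. The plain link is filled. Each wire of color $\chi$ carries the value of its label at time $\tau+\chi$, except that the middle and short wires use time $\tau-\delta$.

> **Lemma 5.3.** The canonical flows are exactly the two-sided core flows that never wait, never switch, and fill all core links out of $s$ and into $r$ at all times. A canonical flow respects the gate bandwidths if and only if its sequences solve the recurrence.

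*Proof.* Refer to Appendix 8.4.

In particular, the long wire carries weight $u(t)$ departing at time $t$. This is how the recurrence affects the AoI.

### 5.3 Optimal Policies Run the Recurrence

Every batch has $M_k\ge16$. Indeed, within 15 slots it can send at most $15C_0=C$ through the gates, less than $2C$ over the plain link, and at most $C$ over the bypass. Let $L_k=M_k-16$ be its **lateness**, and let $Cv_k$ be the weight it sends through the core. The batch can enter the bypass in $L_k+3-\kappa$ slots, so the bypass carries at most $(2+\kappa L_k)C$ of it. Hence
$$v_k\ge v(L_k),\qquad\text{where } v(L)=\max\{3-\kappa L,0\}.\tag{4}$$

A **tight schedule** is a two-sided version of a policy. It has strictly increasing sequences $(g_k)_{k\in\mathbb Z}$ and $(c_k)_{k\in\mathbb Z}$, routes batch $k$ within $[g_k,c_k]$, respects the bandwidths, and satisfies:

- **(T1)** Exactly $C$ data departs into the core, and exactly $C$ arrives from it, at every time.
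- **(T2)** $v_k=v(L_k)$ for all $k$.
- **(T3)** $(T_k,L_k)\in Z_\kappa$ for all $k$, where $Z_1=\{(1,2),(2,1),(3,0)\}$ and $Z_2=Z_1\cup\{(1,1),(2,0)\}$.

Limits of translated policies are taken coordinatewise in the generation times, completion times and trip weights.

> **Lemma 5.4.** (a) In $G_1(\mathcal S)$, $\Lambda_p^*\ge18$. If $\Lambda_p(f)=18$, then every sequence of views of $f$ from times tending to infinity has a subsequence converging to a tight schedule.
>
> (b) In $G_2(\mathcal S)$, $\Lambda_a^*\ge17$. If equality holds, a tight schedule exists. If $\Lambda_a(f)=17$, a tight schedule arises as a limit of views of $f$ from times tending to infinity.

*Proof.* Refer to Appendix 8.5.

> **Lemma 5.5.** The core flow of a tight schedule is canonical. The support of its $m$ lies in the following set $K$, which has no two elements at distance 3.
> - For $\kappa=1$, $K=\{g_k:T_k=2\}$. Moreover, all gaps are 2 or 3, and no two consecutive gaps equal 2.
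> - For $\kappa=2$, $K$ is the set of $j$ such that batches of lateness 1 are generated at both $j$ and $j+2$.

*Proof.* Refer to Appendix 8.6.

### 5.4 The Simulation Theorem

Together these lemmas give the following.

> **Theorem 5.6.** Let $(\Lambda,\theta)=(\Lambda_p,18)$ for $\kappa=1$ and $(\Lambda,\theta)=(\Lambda_a,17)$ for $\kappa=2$. The following hold in $G_\kappa(\mathcal S)$.
> 1. $\Lambda^*\ge\theta$. Equality holds if and only if $\mathcal S$ has a trajectory, and then some policy attains $\theta$. For $\kappa=1$ we always have $\Lambda^*\le19$.
> 2. If $\mathcal S$ has a periodic trajectory, a cyclic policy attains $\theta$. If a policy with eventually periodic AoI attains $\theta$, then some trajectory has a periodic itinerary.
> 3. Let $\kappa=1$, and let a policy without useless batches attain 18. For each $n$, every sufficiently late block of $n$ gaps occurs in a sequence obtained from an itinerary by the substitution $0\mapsto(3,2)$, $1\mapsto(3,3,2)$.

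*Proof.* Refer to Appendix 8.7.

## 6 MPA\* and MAA\* Are Both Undecidable

We use Hooper's theorem [15]: no algorithm decides whether a given Turing machine has a configuration, with arbitrary state and arbitrary infinite tape content, from which it never halts.

> **Theorem 6.1.** Each of the following is undecidable, even for acyclic networks with unit bandwidths, unit delays and integer $D$:
> 1. whether $\Lambda_p^*\le18$, even given that $\Lambda_p^*\in\{18,19\}$;
> 2. whether $\Lambda_a^*\le17$;
> 3. whether some cyclic policy has peak AoI at most 18, and likewise average AoI at most 17.

*Proof.* Refer to Appendix 8.8.

Hence no algorithm, however slow, always returns a number in $[\Lambda_p^*,\frac{19}{18}\Lambda_p^*)$.

The next theorem exhibits aperiodic optima. Let $\mathcal S^\circ$ be the one-dimensional system on $[1/3,1]$ with modes $x'=2x$ and $x'=2x/3$.

> **Theorem 6.2.** We have $\Lambda_p^*=18$ in $G_1(\mathcal S^\circ)$ and $\Lambda_a^*=17$ in $G_2(\mathcal S^\circ)$. Both values are attained, but not by any policy with eventually periodic AoI. In $G_1(\mathcal S^\circ)$, every optimal policy without useless batches has the transcendental long-run throughput
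> $$D\cdot\frac{2+\log_32}{5+3\log_32}.$$

*Proof.* Refer to Appendix 8.9.

Undecidability needs divisible data, but hardness does not.

> **Theorem 6.3.** Suppose that $D$, the bandwidths and all trip weights are required to be integers. Then deciding whether some policy has peak AoI at most 18 is PSPACE-complete.

*Proof.* Refer to Appendix 8.10.

## 7 Conclusion

We studied the minimal AoI of a deterministic slotted network over all generation and routing policies. Optimal policies can be forced to simulate arbitrary switched linear systems, so the optimum is undecidable and need not be attained periodically. Cyclic policies nevertheless come within one slot of the minimal peak AoI and arbitrarily close to the minimal average AoI. The undecidability thus concerns exact optimality. We leave open the smallest undecidable thresholds, the complexity of the one-slot approximation, and the continuous-time model.

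## 8 Appendix

### 8.1 Proof of Lem. 4.1

Use a cycle of $12n$ slots. Send a batch generated at time 0 over the first link, and a batch generated at time $n$ over the second. Their pairs (gap, delay) are $(11n,12n)$ and $(n,22n)$, and they complete in order. By (1) the peak AoI is $23n-1$.

Now suppose a fixed-period solution has $T+M\le24n-1$. The first link carries at most $\min\{T,M\}$ per batch, and the second at most $3\min\{T,(6n-1-T)^+\}$.

- If $T\ge6n-1$, the total is at most $(T+M)/2<12n$.
- Otherwise the total is at most $T+[T+2(6n-1-T)]=12n-2$.

Both cases contradict $D=12n$. ∎

### 8.2 Proof of Thm. 4.2

Discard the links of zero bandwidth. Let $d(v)$ be the least delay from $v$ to $r$. Fix a least-delay $s$–$r$ path $p$, and let $b$ be its smallest bandwidth.

**First, we close a cycle at a small loss of data.** Let $A=\Lambda_p^*$. Take an optimal policy and drop its initial batches, so that $c_k\le g_{k-1}+A+1$ throughout. All gaps and delays are then at most $A$.

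The batches generated in the $A$ slots before a given generation time are described by a point of a fixed compact set. So there are two generation times, at a distance $P\ge4A$, before which the generation patterns agree and the trip weights are as close as we like. Translate them to $0$ and $P$.

Keep the batches generated in $[0,P)$. For those generated in $[P-A,P)$, replace each trip weight by the minimum of itself and its counterpart $P$ slots earlier. Repeat this with cycle $P$. At a time in $[0,P)$, only batches generated in $[-A,P)$ enter links, and their weights are at most the original ones. So the bandwidths are respected, and the deadlines $g_{k-1}+A+1$ still hold.

Modulo $P$, only the batches $k$ generated in $[-A,0)$ lack data. Their deficits $\zeta_k$ can be made to satisfy $\sum_k\zeta_k\le b$.

**Second, we recover the deficits with one idle slot per cycle.** For each $i\in\mathbb Z$, postpone all generation times in $[A-P+iP,\,A+iP)$ by $i$ slots. The new cycle is $P+1$.

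Fix a batch $k$ generated in $[-A,0)$, and let $t^*=g_k+d(s)\in(-A,A)$. For an entry into a link $(v,w)$ at time $t$, put $\phi=t+d(v)$, and postpone the entry by $\lfloor(\phi-t^*)/P\rfloor+1$ slots.

Along a trip, $\phi$ is nondecreasing and lies between the departure and arrival times. So trips remain trips. On each link the map of entry times is injective, so the bandwidths are respected. This map skips the time $t^*-d(v)$. Hence batch $k$, and its copies in other cycles, can send an extra $b$ along $p$, departing at $g_k$ and arriving at $t^*$. This is within its deadline.

A batch generated in $[A-P,A)$ has $\phi\in[A-P,2A)$, so each of its entries is postponed by 0 or 1. The first such batch has $\phi<3A-P<t^*$ and is not postponed at all. It is the only batch of the cycle whose gap has grown. Therefore every batch $l$ completes by $g_{l-1}+A+2$.

We have one such routing for each $k$, all with the same generation times. Take their convex combination with coefficients at least $\zeta_k/b$, and discard any excess data. The result is a cyclic policy with peak AoI at most $A+1$.

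**Third, we give the algorithm.** Test $(B,n)$ asks whether there are times $0=g_0<\dots<g_n$, with gaps at most $B$, such that batches $1,\dots,n$ can be routed with deadlines $g_{k-1}+B+1$. This amounts to finitely many linear programs. By compactness, $\Lambda_p^*\le B$ if and only if the test passes for all $n$.

Finitely many linear programs also decide whether a policy with cycle $P$ meets the deadlines $g_{k-1}+B+3$, and find one if so. Search over $(B,n,P)$ until test $(B,n)$ fails and such a policy is found. Its peak AoI is at most $B+2\le\Lambda_p^*+1$. The search ends, because $B=\Lambda_p^*-1$ succeeds for suitable $n$ and $P$.

**Finally, we treat average AoI.** One batch can cross the empty network in $Q=d(s)+\lceil D/b\rceil$ slots, so $\Lambda_a^*\le2Q$. For a plan of batches generated and completed in $[0,n)$, let $\hat{\mathcal I}$ be its AoI when a free update, generated and delivered at time 0, is added. Let $a_n$ be the minimum of $\sum_{t<n}\hat{\mathcal I}(t)$ over all plans. Finitely many linear programs compute it.

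Cutting any policy into windows of length $n$ shows that $a_n\le n\Lambda_a^*\le2Qn$. Since $\hat{\mathcal I}$ starts at 0 and grows by at most one per slot, in an optimal plan it never exceeds $H=2\sqrt{Qn}$.

Now alternate a $Q$-slot delivery of one batch with an optimal plan. During the plan, the AoI exceeds $\hat{\mathcal I}$ in at most $H+1$ slots, each time by at most $Q$. In the other $Q$ slots it is at most $H+2Q$. So the average AoI is at most
$$\Lambda_a^*+Q(2H+2Q+1)/n.$$
Choose $n$ so that the last term is at most $\epsilon$. ∎

### 8.3 Proofs of Lem. 5.1 and Lem. 5.2

*Lem. 5.1(a).* Set $m_{\sigma_i}(j_i)=1$, $y_{\sigma_i}(j_i)=x_i$ and $y'_{\sigma_i}(j_i)=x_{i+1}$. Set all other values of $m_\sigma,y_\sigma,y'_\sigma$ to zero, and define $m$ and $u$ by (R2) and (R5). Consecutive markers are 5 or 8 apart, so all constraints hold.

*Lem. 5.1(b).* Let $m(t)>0$. If $m_0(t)$ and $m_1(t)$ were both positive, then $t+5$ and $t+8$ would both lie in $K$. If $m_0(t-5)$ and $m_1(t-8)$ were both positive, then $t-5$ and $t-8$ would both lie in $K$. Hence exactly one term on each side of (R2) is positive.

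By (R4) such a $t$ exists. Following the positive terms in both directions gives $(j_i,\sigma_i)_{i\in\mathbb Z}$ with $j_{i+1}=j_i+5+3\sigma_i$ and a constant value $\mu=m_{\sigma_i}(j_i)>0$. By (R1), $y_\sigma$ and $y'_\sigma$ vanish wherever $m_\sigma$ does. So (R3) gives $y_{\sigma_{i+1}}(j_{i+1})=y'_{\sigma_i}(j_i)$. By (R1) again, the points $x_i=y_{\sigma_i}(j_i)/\mu$ form a trajectory.

The marker $j_{i+1}$ is the only element of $K$ in $\{j_i+5,j_i+8\}$, and $j_{i-1}$ is the only one in $\{j_i-5,j_i-8\}$. If $K$ has period $P$, then $j_i \bmod P$ determines the whole itinerary as seen from index $i$. Two indices share a residue, so the itinerary is periodic. ∎

*Lem. 5.2.* Replace delayed variables by chains of constraints (S). Write each remaining inequality with a sum of at most $N$ terms on each side, where a term is a variable or the constant 1 and repetition is allowed. We can express the following with literals.

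- The constants 0 and 1 are variables satisfying $x\le0$ and $1-x\le0$.
- $x\le y$ is $x+(1-y)\le1$.
- $z=x+y$ is the pair $x+y+(1-z)\le1$ and $(1-x)+(1-y)+z\le2$.
- $w=x/N$ is imposed through variables for $w,2w,\dots,Nw=x$.

Divide every term by $N$, form the partial sums of each side, and compare the two totals. All auxiliary values lie in $[0,1]$. Finally, give every variable three copies, one of each color, constrained to be equal. Each constraint can then use copies of the required colors. The claims about size and about $\frac1N\mathbb Z$ are immediate. ∎

### 8.4 Proof of Lem. 5.3

Consider a flow that never waits or switches and that fills the stated links. At an entry node, the weights departing on its two wires at any time sum to 1. At an exit node, the weights arriving at any time sum to 1.

On a ring whose wires all have delay 14, this says that some sequence $X$ gives weight $X(\tau)$ to the wires labelled $x$ and $1-X(\tau)$ to the others, at departure time $\tau$. On the ring of $u$, the same holds away from the long, middle and short wires. The unmodified entry of the long wire then forces its weight to be $X(\tau)$. The unmodified exit of the short wire forces its weight to be $X(\tau-\delta)$. Each end of the middle wire forces its weight to be $1-X(\tau-\delta)$.

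With $x(t)=X(t-\chi(x))$, this is the canonical flow. The same equations show that every canonical flow fills the stated links.

A trip departing at $\tau$ through entry $a$ enters its gate at time $\tau+h(a)+6$. So at time $t+6$, the load of the gate of a constraint (L) is the sum of its literals at time $t$. The loads of the two gates of a constraint (S) are
$$x(t-1)+1-y(t)\quad\text{and}\quad 1-x(t-1)+y(t).$$
Both are at most 1 exactly when $y(t)=x(t-1)$. Private gates and the links next to gates carry at most 1. ∎

### 8.5 Proof of Lem. 5.4

Let $\xi_k=v_k-v(L_k)$, which is nonnegative by (4). Let $\omega(t)\ge0$ be 1 minus the total of core departures and core arrivals at time $t$, divided by $2C$. Batches $1,\dots,n$ depart and arrive within $[0,c_n]$, and $c_n=g_0+\sum_{k=1}^nT_k+M_n$. Therefore
$$\sum_{t=0}^{c_n}\omega(t)+\sum_{k=1}^n(v_k-T_k)\le M_n+g_0+1.\tag{5}$$

**(a)** Suppose $\Lambda_p(f)\le18$. By (1), $T_k+L_k\le3$ for all large $k$. Then $M_k\le18$, and
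$$v_k-T_k=\xi_k+(3-L_k-T_k)$$
is a sum of two nonnegative terms. By (5), $\omega(t)\to0$, $\xi_k\to0$, and eventually $T_k+L_k=3$. So $\Lambda_p(f)=18$. Since gaps and delays are bounded, the views have convergent subsequences, and every limit satisfies (T1)–(T3).

**(b)** Define the integer
$$\rho(T,L)=TL+\binom T2-2T+v(L).$$

- For $T=1$, it equals 1 at $L=0$, equals 0 at $L\in\{1,2\}$, and equals $L-2$ for $L\ge3$.
- For $T=2$, it equals $(2L-3)^+$.
- For $T=3$, it equals 0 at $L=0$ and is positive otherwise.
- For $T\ge4$, we have $TL+v(L)\ge3$, so $\rho\ge(T-2)(T-3)/2\ge T/4$.

Thus $\rho=0$ on $Z_2$, and $\rho\ge T/4$ elsewhere.

Put $\rho_k=\rho(T_k,L_k)$ and $\psi(M)=\binom M2-17M$. By (2),
$$Y_n:=\sum_{t=c_0}^{c_n-1}(\mathcal I(f,t)-17)=\sum_{k=1}^n[\rho_k+\xi_k+T_k-v_k]+\psi(M_n)-\psi(M_0).$$
For $g_{k-1}<t\le g_k$, let $\Delta(t)=\omega(t)+(\rho_k+\xi_k)/T_k\ge0$. Since $\psi(M)-2M$ is bounded below, (5) gives
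$$Y_n\ge\sum_{t=g_0+1}^{g_n}\Delta(t)+M_n-O(1),$$
where the constant depends on $f$ but not on $n$. Hence $\Lambda_a(f)\ge17$.

Suppose $\Lambda_a(f)<17+q^{-2}$ for an integer $q>8$. Then $Y_n\le q^{-2}(g_n+M_n)$ for large $n$, so $\sum_{t\le g_n}\Delta(t)\le q^{-2}g_n+O(1)$. Hence there are arbitrarily late windows of $q$ slots on which $\sum\Delta\le2/q<1/4$.

Every batch whose interval $(g_{k-1},g_k]$ meets such a window has $(T_k,L_k)\in Z_2$. Since completion times increase, all earlier batches finish within 21 slots of the start of the window.

If $\Lambda_a^*=17$, choose such a window for each $q$, center it at 0, and pass to a convergent subsequence. The limit is a tight schedule. If $f$ attains 17, all the windows can be taken from $f$, at times tending to infinity. ∎

### 8.6 Proof of Lem. 5.5

**First, we examine the bypass.** For $\kappa=1$, (T2) says that batch $k$ fills the bypass at times $g_k,\dots,g_k+L_k+1$. Hence $T_{k+1}\ge L_k+2=5-T_k$. So all gaps are 2 or 3, and a gap 2 is followed by a gap 3.

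For $\kappa=2$, a batch of lateness 2 does not use the core. A batch of lateness 1 fills the bypass at times $g_k$ and $g_k+1$, so no two such batches are generated at consecutive times. Some batch has lateness 0. Otherwise every batch would send at most $C$ through the core and at least $4C$ over the bypass. The core throughput would then be at most $C/2$, contradicting (T1).

In both cases, every core trip takes at most 17 slots, and some batch has $L_k=0$ and $v_k=3$.

**Second, no core trip waits.** Let $W(t)$ be the weight of core trips that have departed but not arrived by time $t$. By (T1), it is a constant $W$.

Take a batch $k$ with $L_k=0$. The trips counted in $W(g_k-1)$ belong to earlier batches, so they arrive in the 17 slots $g_k,\dots,g_k+16$. So does the weight $3C$ of batch $k$. Hence $W\le14C$.

For a core trip through entry $a$ and exit $b$, define
$$\alpha=\text{departure}+h(a),\qquad\beta=\text{arrival}-14+h(b),$$
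with both heights zero on the plain link. By (3), $\beta-\alpha$ equals the waiting time minus $\varepsilon$. Let $J(t)$ be the weighted sum of $\mathbf 1[\alpha\le t]-\mathbf 1[\beta\le t]$ over all core trips. All core links out of $s$ and into $r$ are full, so
$$J(t)=W-\sum_ah(a)-14C+\sum_bh(b)=W-14C-n_F\le-n_F,$$
where $n_F$ is the number of fast gates.

A trip contributes negatively to $J(t)$ only if it never waits and enters a fast gate at time $t+7$. The weight of these trips is at most $n_F$. So at every time the fast gates are filled by trips that never wait, and no trip has $\beta>\alpha$. A waiting trip would have $\beta>\alpha$ or would use a fast gate. Both are impossible.

**Third, no trip switches.** Wires in a shared gate have different colors, and their paths have delay 14. A path that enters on a wire with entry $a$ and leaves on a wire with entry $a'$ has delay $14+h(a)-h(a')$. If the color decreases, this is at least 18, which is too long. So every switch strictly increases the color.

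Fix $t$, and ignore the plain link. The weighted sum of entry colors over trips with $\alpha=t$ is $\sum_a\chi(a)$. The weighted sum of exit colors over trips with $\beta=t$ is $\sum_b\chi(b)$, which is the same number.

The two gates of a constraint (S) carry weight 2 per slot. Exactly 1 of it comes from the entry of height 5, and exactly 1 goes to the exit of height $-1$. So in every slot, both the entry colors and the exit colors of this weight sum to 4.

Hence the color sums balance for the fast trips of each slot. They therefore also balance for the slow trips with $\alpha=\beta=t$. As no trip lowers its color, none switches. By Lem. 5.3, the flow is canonical and solves the recurrence.

**Finally, we locate the support of $m$.** Let $m(j)>0$. By (R5), long trips depart at both $j$ and $j+\kappa$.

For $\kappa=1$, a long trip takes 16 slots. It therefore departs at some $g_k$, or at some $g_k+1$ with $T_k=2$. If $j=g_k+1$ with $T_k=2$, then the next generation time is $j+2$, and no long trip can depart at $j+1$. So $j$ is a generation time. Then $j+1$ is not one, and the long trip at $j+1$ shows that $j\in K$. Since a gap 2 is followed by a gap 3, no two elements of $K$ are 3 apart.

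For $\kappa=2$, a long trip takes 17 slots. It therefore departs at the generation time of a batch of lateness 1, and so $j\in K$. If $j+3$ were also in $K$, such batches would be generated at $j+2$ and $j+3$, which we have excluded. ∎

### 8.7 Proof of Thm. 5.6

**First, we turn a trajectory into a policy.** Take the solution of Lem. 5.1(a), extend it by Lem. 5.2, and use its canonical flow. For each marker $j=j_i$, generate the batches in the table. The starred batches are generated only if $\sigma_i=1$.

| $\kappa$ | Generated at | Delay | Core slots | Bypass slots |
|---|---|---|---|---|
| 1 | $j-2$ | 16 | $j-2,\ j-1,\ j$ | $j-2,\ j-1$ |
| 1 | $j$ | 17 | $j+1,\ j+2$ | $j,\ j+1,\ j+2$ |
| 1 | $j+3$ (\*) | 16 | $j+3,\ j+4,\ j+5$ | $j+3,\ j+4$ |
| 2 | $j-1$ | 16 | $j-1,\ j,\ j+1$ | $j-1$ |
| 2 | $j$ | 17 | $j+3$ | $j,\ j+1$ |
| 2 | $j+2$ | 17 | $j+2$ | $j+2,\ j+3$ |
| 2 | $j+4$ (\*) | 16 | $j+4,\ j+5,\ j+6$ | $j+4$ |

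Every core slot and every bypass slot has exactly one owner. A batch fills its bypass slots and takes all core trips of delay 14 that depart in its core slots. These trips meet the stated delays.

What remains is, for each $t\in\{j,j+\kappa\}$, a unit long trip from time $t$ to $t+14+\delta$, and a unit short trip from time $t+\delta$ to $t+14$. The owners of core slots $t$ and $t+\delta$ each lack one unit on account of these two trips. One owner has delay 17 and takes the long trip. The other takes the short trip. The four cases are listed below, with each batch named by its generation time.

| $\kappa$ | $t$ | Long trip | To batch | Short trip | To batch |
|---|---|---|---|---|---|
| 1 | $j$ | $[j,j+16]$ | $j$ | $[j+2,j+14]$ | $j-2$ |
| 1 | $j+1$ | $[j+1,j+17]$ | $j$ | $[j+3,j+15]$ | $j+3$ |
| 2 | $j$ | $[j,j+17]$ | $j$ | $[j+3,j+14]$ | $j-1$ |
| 2 | $j+2$ | $[j+2,j+19]$ | $j+2$ | $[j+5,j+16]$ | $j+4$ |

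If $\sigma_i=0$, the batches $j+3$ and $j+4$ here are the first batches of the next marker. Every trip lies within the window of its batch, and every batch has weight $5C$. Keep the batches generated at times $\ge0$. They complete in order.

For $\kappa=1$, the pairs $(T,M)$ are $(3,16)$ and $(2,17)$, so the peak AoI is 18.

For $\kappa=2$, the pairs $(1,17)$, $(2,17)$, $(2,16)$ occur once per marker, and all other pairs are $(3,16)$. The corresponding values of $T(M-17)+\binom T2$ are $0,1,-1,0$. By (2), the average AoI is 17.

A periodic trajectory gives a cyclic policy.

**Second, we prove the converse statements.** Lem. 5.4 gives $\Lambda^*\ge\theta$. If equality holds, it gives a tight schedule, and Lems. 5.5 and 5.1(b) give a trajectory.

The function $t-\mathcal I(f,t)$ jumps to $g_k$ at time $c_k$. So if the AoI of a policy attaining $\theta$ is eventually periodic, the limiting tight schedule has periodic generation and completion times. Then $K$ is periodic, and so is the itinerary.

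For $\kappa=1$, the gaps from one marker to the next lie in $\{2,3\}$, begin with 3, end with 2, and sum to 5 or 8. They are therefore $(3,2)$ or $(3,3,2)$. So the gap sequence of every tight schedule is a substituted itinerary. By Lem. 5.4(a), any block of gaps that occurs infinitely often in the policy occurs in a tight schedule. There are finitely many late blocks of each length, so item 3 follows.

**Finally,** for $\kappa=1$, use the fixed period 3. Three slots of the plain link and of the bypass carry $87C_0\ge D$ with delay at most 17. Hence $\Lambda_p^*\le19$. ∎

### 8.8 Proof of Thm. 6.1

**First, two modes can simulate many.** Let $P_1,\dots,P_q$ be rational polytopes of pairs $(x,x')$. Add coordinates $z\in[0,1]^q$ with $\sum_iz_i=1$.

- Mode 0 requires $x'=x$, $z_q=0$, $z'_1=0$ and $z'_{i+1}=z_i$ for $i<q$.
- Mode 1 requires $z'=(1,0,\dots,0)$. It also imposes every inequality of every $P_i$, with its right side increased by $H(1-z_i)$. Here $H$ is large enough to make the inequality vacuous when $z_i=0$.

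Mode 0 cannot be used $q$ times in a row. So in a two-sided trajectory, $z$ is always a unit vector. The trajectories thus correspond to those of $P_1,\dots,P_q$, with a step in $P_i$ written as $0^{i-1}1$. We may therefore use any finite number of modes. Also, by compactness, a one-sided infinite trajectory yields a two-sided one.

**Second, we encode a Turing machine.** Let its symbols be $0,\dots,\gamma-1$, with 0 the blank. Store the state as a rational coordinate. Store the two halves of the tape as stacks, each a number in $[0,1]$.

A stack $x$ has top symbol $a$ if $2\gamma x\in[2a,2a+1]$. Popping maps $x$ to $2\gamma x-2a$, and pushing $a$ maps $x$ to $(x+2a)/(2\gamma)$. For each non-halting state and each pair of top symbols, a machine step is an affine map on a box. We make it one mode.

A configuration that never halts gives a trajectory. Conversely, repeated popping reads a finite or infinite word from any number in $[0,1]$. Along a trajectory, the modes act on these words as the machine does, and never read past the end of a finite word. Padding with blanks gives a configuration that never halts. Items 1 and 2 now follow from Hooper's theorem and Thm. 5.6(1).

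**Third, we treat cyclic policies.** Add a coordinate in $[1/3,1]$ that makes a step of $\mathcal S^\circ$ with every machine step, by doubling the number of modes. Add a reset mode, which leads from the halting state to the initial blank-tape configuration and sets the new coordinate to 1.

If the machine halts on the blank tape, there is a periodic trajectory. Conversely, a periodic itinerary must contain resets, because $\mathcal S^\circ$ has no periodic itinerary (Appendix 8.9). The run between two consecutive resets is a halting run from the blank tape. By Thm. 5.6(2), a cyclic policy attains $\theta$ if and only if the machine halts on the blank tape. This proves item 3.

**Finally,** replace each link $e$ by $b_e$ parallel chains of $d_e$ unit links. An old policy is carried over by splitting its data evenly among the chains. A new policy is carried back by entering $e$ at the time the chain was entered, and waiting at the head if necessary. Neither map increases the AoI, and both preserve cyclicity. ∎

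### 8.9 Proof of Thm. 6.2

Mode 0 applies on $[1/3,1/2]$ and mode 1 on $[1/2,1]$. So $\mathcal S^\circ$ has a one-sided infinite trajectory from every point, and hence a two-sided one.

Suppose $n$ consecutive steps use mode 1 exactly $n_1$ times. They multiply $x$ by $2^n3^{-n_1}$, and this factor lies in $[1/3,3]$. Hence $|n_1-\lambda n|\le1$, where $\lambda=\log_32$. As $\lambda$ is irrational, no itinerary is periodic. Thm. 5.6(1) and (2) give the first two assertions.

In $G_1(\mathcal S^\circ)$, these $n$ steps correspond to $2n+n_1$ batches in $5n+3n_1$ slots. By Thm. 5.6(3), the long-run rate of batches is $(2+\lambda)/(5+3\lambda)$. By the Gelfond–Schneider theorem, an irrational ratio of logarithms of two positive algebraic numbers is transcendental. So $\lambda$ is transcendental, and therefore so is this rate. ∎

### 8.10 Proof of Thm. 6.3

**Membership.** With deadlines $g_{k-1}+19$, the past affects the future only through the link loads in the 18 slots starting at the last generation time. This state has polynomially many bits. A transition chooses a gap and an integer flow in a time-expanded network of constant depth. A policy exists if and only if the finite state graph has a reachable cycle. This can be decided in nondeterministic polynomial space, and hence in PSPACE by Savitch's theorem.

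**Hardness.** Take a deterministic polynomial-space machine and an input. Use one coordinate for each pair (cell, symbol), and one for each pair (head position, state). Add a binary counter with enough bits to count all configurations.

Introduce one mode for each head position, machine transition, and position of the lowest zero of the counter. This mode performs the transition and increments the counter. It does so by prescribing 0/1 values for some coordinates before and after the step, and copying the other coordinates. A reset mode leads from an accepting state to the initial configuration with counter zero.

Consider the integer whose binary digits indicate which counter coordinates equal 1. It is bounded, and it increases at every step other than a reset. So every trajectory contains infinitely many resets, and after a reset the simulation is exact. A trajectory therefore exists if and only if the machine accepts, and it is then 0/1-valued.

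Reduce to two modes as in Appendix 8.8. The size and all coefficients remain polynomially bounded. By Lem. 5.2, the policy of Appendix 8.7 has weights in $\frac1N\mathbb Z$. Multiply $D$ and all bandwidths of $G_1(\mathcal S)$ by $N$. If the machine accepts, an integer policy has peak AoI 18. If it does not, Thm. 5.6(1) excludes even a fractional policy with peak AoI at most 18. ∎
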